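# QUADRATIC PROBLEMS WITH TWO QUADRATIC CONSTRAINTS: EXACT CONVEX RELAXATION AND QUADRATICALLY MANY LOCAL MINIMIZERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamdi, Taati and Almaadeed gave a null vector condition under which a nonconvex quadratic problem with two quadratic constraints has an exact convex quadratic relaxation. We ask how far this global result extends to local minimizers, for the Celis–Dennis–Tapia (CDT) problem in $n$ variables. Under the stronger dimension condition of Jeyakumar and Li, there is at most one local non-global minimizer. Under the null vector condition alone, we construct, for every $n\ge3$, an instance with at least $2\lfloor (n-1)/2\rfloor^2+2$ nondegenerate local non-global minimizers. No CDT problem has more than $n^2+n+1$ strict local minimizers, so the construction is asymptotically optimal up to a factor of two.

**Mathematics Subject Classification.** 90C20, 90C26, 90C46, 14P25.

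*Keywords.* CDT problem, convex quadratic relaxation, local non-global minimizer, real-rooted polynomial.

## 1. INTRODUCTION

Our subject is the problem

$$
\begin{aligned}
\min\quad & q_1(x):=x^TAx+2a^Tx\\
\text{s.t.}\quad & q_2(x):=x^TBx+2b^Tx+\beta\le0,\\
& q_3(x):=x^TCx+2d^Tx+\gamma\le0,
\end{aligned}\tag{P}
$$

with symmetric $A,B,C\in\mathbb R^{n\times n}$, $n\ge2$, and $C\succeq0$. We call (P) a *CDT problem* [2] when $q_2(x)=\|x\|^2-1$. For a CDT problem with $\lambda_{\min}(A)<0$, put

$$
\hat\lambda:=-\lambda_{\min}(A),\qquad h:=q_1+\hat\lambda q_2,\qquad Z:=\operatorname{Null}(A+\hat\lambda I)\cap\operatorname{Null}(C).
$$

The function $h$ is convex, is at most $q_1$ on the unit ball, and equals $q_1$ on the unit sphere. Minimizing $h$ over the feasible set is the convex quadratic relaxation (CQR).

Hamdi, Taati and Almaadeed [5] developed such relaxations for (P). Their Condition 3, whose number we keep, takes the following form for the CDT problem. In this case it agrees with an earlier condition of Ho-Nguyen and Kılınç-Karzan [9].

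**Condition 3.** Some nonzero $z\in Z$ satisfies $a^Tz\le0$ and $d^Tz\le0$.

Together with the Slater condition, it gives an exact CQR, strong Lagrangian duality, and a characterization of the global minimizers ([5], Thm. 4.1 and Cor. 4.7). It is implied by the dimension condition of Jeyakumar and Li [10],

$$
\dim Z\ge2. \tag{EDC}
$$

Under Condition 3, the global theory of the CDT problem thus resembles that of the trust-region subproblem (TRS), in which $q_3$ is absent. The local theory of the TRS is also simple: Martínez [12] proved that it has at most one local non-global minimizer (LNGM). It is natural to ask whether Condition 3 carries over some bound of this kind.

LNGMs under one general quadratic constraint are studied in [17], and local solutions of the CDT problem in [1, 3]. With two constraints there may be infinitely many LNGMs [16], so a general bound must concern strict minimizers. A generic problem has $O(n^2)$ Karush–Kuhn–Tucker (KKT) points [13], and the algorithm of [15] enumerates them. The closest lower bound is topological. Degtyarev, Itenberg and Kharlamov [4] showed that the maximal number of components of a regular intersection of three quadrics in $\mathbb{RP}^n$ lies between $n^2/4+O(n)$ and $3n^2/8+O(n)$; see also [14]. Their result concerns equations and involves neither convex constraints nor an exact relaxation. We know of no earlier superlinear lower bound on the number of strict local minimizers of a CDT problem.

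For CDT problems with $\lambda_{\min}(A)<0$ and $n\ge3$, we prove the following.

| Hypothesis | Largest possible number of strict LNGMs |
|---|---|
| $\dim Z\ge3$ | $0$ |
| $\dim Z=2$ | $1$ |
| $\dim Z=1$ and Condition 3 | between $2\lfloor (n-1)/2\rfloor^2+2$ and $n^2+n+1$ |

The first two bounds also cover non-strict LNGMs, and the last upper bound holds for every CDT problem. Passing from (EDC) to Condition 3 therefore preserves exactness of the CQR, but raises the worst-case count from one to the largest order that any CDT problem allows.

Section 2 constructs eigenvalue functions with many local maxima. Section 3 converts them into CDT problems and proves the upper bound. Section 4 treats (EDC).

**Notations.** We write $\lambda_{\max}(M)$ for the largest eigenvalue of a symmetric matrix $M$, $M^\dagger$ for its pseudoinverse, and $e_i$ for the $i$th unit vector. A KKT point is a *nondegenerate local minimizer* if the active gradients are linearly independent, their multipliers are positive, and the Hessian of the Lagrangian is positive definite on the tangent space of the active constraints. Such a point is a strict local minimizer. By the implicit function theorem, it persists under small changes of the data and depends continuously on them.

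## 2. EIGENVALUE FUNCTIONS WITH MANY LOCAL MAXIMA

We seek $m\times m$ symmetric matrices $U,V$ for which $\lambda_{\max}(U+2sV)-s^2$ has about $m^2/4$ local maxima. We first build a real-rooted polynomial, and then obtain matrices from the following relative of the Helton–Vinnikov theorem [7].

**Proposition 2.1** (Hanselka [6]). *Let $G\in\mathbb R[s,\xi]$ be monic of degree $r$ in $\xi$. If $G(s,\cdot)$ has only real roots for every $s\in\mathbb R$, then $G(s,\xi)=\det(\xi I-Q(s))$ for some symmetric $r\times r$ matrix $Q(s)$ with entries in $\mathbb R[s]$.*

Call $[u,v]$ a *peak interval* of a continuous function $g$ if

$$
\max_{s\in[u,v]}g(s)>\max\{0,g(u),g(v)\}.
$$

Such an interval has a local maximizer of $g$ in its interior. It remains a peak interval when $g$ is scaled by a positive number, replaced by $\max\{g,0\}$, or changed by a uniformly small amount.

Put $k_j:=j(j+1)$ for $j\ge0$. Define $f_0:=1$ and

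$$
f_j(s):=(s+j-1)(s-k_j)\prod_{l=k_{j-1}+1}^{k_j-1}(s-l)^2,\qquad j\ge1.
$$

The product has $2j-1$ factors, so $f_j$ is monic of degree $4j$. Its zeros are $1-j$ and the integers in $(k_{j-1},k_j]$. It is positive outside $[1-j,k_j]$, and negative at every point of this interval that is not a zero. Consequently, for $j\ge2$,

$$
f_{j-1}(s)=0\quad\Longrightarrow\quad f_{j-2}(s)>0>f_j(s). \tag{2.1}
$$

The next lemma repeatedly adds a component to a curve and perturbs the union. This is the classical small perturbation method for real algebraic curves [8], used here to create local maxima of the largest root.

**Lemma 2.2.** *There are positive numbers $\varepsilon_0=1,\varepsilon_1,\varepsilon_2,\dots$ such that, for every $j\ge1$, the polynomial*

$$
G_j(s,\xi):=\sum_{i=0}^j\varepsilon_if_i(s)\,\xi^{j-i}
$$

*has the following properties.*

(i) *For every real $s$, $G_j(s,\cdot)$ has $j$ distinct real roots, and so does $\sum_{i=0}^j\varepsilon_i\xi^{j-i}$.*

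(ii) *The largest root $\omega_j(s)$ of $G_j(s,\cdot)$ has at least $j^2+1$ peak intervals of the form $[l,l+1]\subset[0,k_j]$ with $l$ an integer.*

*Proof.* Take $\varepsilon_1=1$. Then $\omega_1(s)=s(2-s)(s-1)^2$ has the peak intervals $[0,1]$ and $[1,2]$.

Let $j\ge2$, and suppose that $\varepsilon_0,\dots,\varepsilon_{j-1}$ have been chosen. With $G_0:=1$, the polynomials satisfy

$$
G_i=\xi G_{i-1}+\varepsilon_if_i,\qquad i\ge1. \tag{2.2}
$$

We show that every sufficiently small $\varepsilon_j>0$ works.

(i) Set $\hat f_i(s):=f_i(s)/(1+s^4)^i$, and define $\hat G_i$ as $G_i$ with each $f$ replaced by $\hat f$. This divides the roots by $1+s^4$ and preserves (2.1) and (2.2). Each $\hat f_i$ extends continuously to the compact space $\mathbb R\cup\{\infty\}$, with $\hat f_i(\infty)=1$. Assertion (i) says that $\hat G_j(s,\cdot)$ has $j$ distinct real roots at every point $s$ of this space. By compactness, it suffices to prove this for $s$ near a given point $s_0$ and all small $\varepsilon_j>0$.

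If $\hat f_{j-1}(s_0)\ne0$, then $\xi\hat G_{j-1}(s_0,\xi)$ has $j$ simple real roots, and these persist.

If $\hat f_{j-1}(s_0)=0$, then

$$
\xi\hat G_{j-1}(s_0,\xi)=\xi^2\hat G_{j-2}(s_0,\xi),
$$

and $\hat G_{j-2}(s_0,0)>0$ by (2.1). Choose $\eta>0$ such that the $j-2$ simple roots of $\hat G_{j-2}(s_0,\cdot)$ lie outside $[-\eta,\eta]$. For $s$ near $s_0$ and small $\varepsilon_j>0$, the polynomial $\hat G_j(s,\cdot)$ retains $j-2$ distinct real roots outside this interval and is positive at $\pm\eta$. Its value at zero is $\varepsilon_j\hat f_j(s)$, which is negative by (2.1). This gives the remaining two roots.

(ii) By (2.2), $\omega_j$ tends to $\max\{\omega_{j-1},0\}$ uniformly on bounded intervals as $\varepsilon_j\to0$. Hence the $(j-1)^2+1$ peak intervals already found in $[0,k_{j-1}]$ survive.

For $s>k_{j-1}$, the numbers $f_0(s),\dots,f_{j-1}(s)$ are positive. Thus $G_j(s,\cdot)$ increases strictly on $[0,\infty)$, starting from $\varepsilon_jf_j(s)$. For such $s$, it follows that $\omega_j(s)=0$ if $f_j(s)=0$, and $\omega_j(s)>0$ if $f_j(s)<0$. Therefore $[l,l+1]$ is a peak interval for each integer $l$ with $k_{j-1}<l<k_j$. These are $2j-1$ new intervals, which brings the total to $j^2+1$. $\square$

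**Lemma 2.3.** *Let $m\ge2$ and $r=\lfloor m/2\rfloor$. There are symmetric $U,V\in\mathbb R^{m\times m}$ and $r^2+1$ distinct points $s>0$ at which $\lambda_{\max}(U+2sV)$ is simple and*

$$
\psi(s):=\lambda_{\max}(U+2sV)-s^2
$$

*satisfies $\psi'(s)=0$ and $\psi''(s)<0$.*

*Proof.* It is enough to treat $m=2r$. For odd $m$, we then append a sufficiently negative diagonal entry to $U$ and a zero to $V$.

By Lemma 2.2 and Proposition 2.1, $G_r(s,\xi)=\det(\xi I-Q(s))$ with $Q(s)$ symmetric. The sum of the squares of the entries of $Q(s)$ is

$$
\operatorname{trace}Q(s)^2=(\varepsilon_1f_1(s))^2-2\varepsilon_2f_2(s),
$$

where the last term is omitted if $r=1$. This has degree at most eight, so $Q(s)=\sum_{i=0}^4Q_is^i$ with symmetric $Q_i$. The characteristic polynomial of $Q_4$ is $\sum_{i=0}^r\varepsilon_i\xi^{r-i}$. Its coefficients are positive, and hence $Q_4\prec0$.

For small $\epsilon>0$, consider

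$$
M(s,t):=\begin{bmatrix}
tI-\epsilon(Q_0+sQ_1+tQ_2)&sI\\
sI&I-\epsilon(sQ_3+tQ_4)
\end{bmatrix}.
$$

This matrix is affine in $(s,t)$, and the coefficient of $t$ is $D:=\operatorname{diag}(I-\epsilon Q_2,-\epsilon Q_4)\succ0$. We can therefore define symmetric $U,V$ by

$$
D^{-1/2}M(s,t)D^{-1/2}=tI-U-2sV. \tag{2.3}
$$

Substitute $t=s^2+\epsilon\xi$, with $(s,\xi)$ in a fixed bounded set. For small $\epsilon$, the lower right block of $M(s,t)$ is positive definite. Its Schur complement is

$$
tI-\epsilon(Q_0+sQ_1+tQ_2)-s^2\bigl(I-\epsilon(sQ_3+tQ_4)\bigr)^{-1}
=\epsilon\bigl(\xi I-Q(s)\bigr)+O(\epsilon^2), \tag{2.4}
$$

uniformly on that set.

Fix $\eta>0$. If $r\ge2$, take it smaller than the least gap between the two largest eigenvalues of $Q(s)$ on $[0,k_r]$; this gap is positive by Lemma 2.2(i). For small $\epsilon$ and all $s\in[0,k_r]$, (2.4) shows that $M(s,s^2+\epsilon\xi)$ is positive definite at $\xi=\omega_r(s)+\eta$ and has exactly one negative eigenvalue at $\xi=\omega_r(s)-\eta$. By (2.3), $\lambda_{\max}(U+2sV)$ is then simple, and

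$$
|\psi(s)/\epsilon-\omega_r(s)|\le\eta,\qquad s\in[0,k_r].
$$

For small $\eta$, the function $\psi$ thus inherits the $r^2+1$ peak intervals of $\omega_r$. It is analytic near $[0,k_r]$, because the eigenvalue is simple.

Finally, use Sard's theorem to choose a small $c$ such that $2c$ is a regular value of $\psi'$ on $(0,k_r)$. Replacing $V$ by $V-cI$ subtracts $2cs$ from $\psi$. The peak intervals survive, and every critical point in $(0,k_r)$ now has a nonzero second derivative. Take one maximizer from each peak interval. $\square$

## 3. LOCAL MINIMIZERS UNDER CONDITION 3

We can now prove the main result.

**Theorem 3.1.** *For every $n\ge3$, there is a CDT problem in $n$ variables with $\lambda_{\min}(A)<0$ and $\dim Z=1$ that satisfies the Slater condition and Condition 3, and has at least*

$$
2\left\lfloor\frac{n-1}{2}\right\rfloor^2+2
$$

*nondegenerate LNGMs. Both constraints are active at each of them.*

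*Proof.* Apply Lemma 2.3 with $m=n-1$, and let $S$ be the resulting set of $r^2+1$ positive points. Write $\theta(s):=\lambda_{\max}(U+2sV)$. Choose $\kappa>\max\{0,\lambda_{\max}(V)\}$, and then choose $\nu$ such that $\theta(s)+\nu-2s\kappa>0$ for all $s\in S$.

For $\delta\ge0$, consider the following problem in $(y,\tau)\in\mathbb R^{n-1}\times\mathbb R$:

$$
\begin{aligned}
\min\quad&-y^T(U+\nu I)y-\tau^2\\
\text{s.t.}\quad&\|y\|^2+\delta\tau^2-1\le0,\\
&y^T(\kappa I-V)y+\tau-\kappa\le0.
\end{aligned}\tag{3.1}
$$

*The case $\delta=0$.* Fix $s\in S$, let $u$ be a unit eigenvector of $U+2sV$ for $\theta(s)$, and put

$$
N:=\theta(s)I-U-2sV,\qquad w:=Vu.
$$

Then $Nu=0$, and $N$ is positive definite on $u^\perp$. The perturbation formulas for a simple eigenvalue read $\theta'(s)=2u^TVu$ and $\theta''(s)=8w^TN^\dagger w$. Hence $\psi'(s)=0$ and $\psi''(s)<0$ become

$$
u^TVu=s,\qquad 4w^TN^\dagger w<1. \tag{3.2}
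$$

Both constraints are therefore active at $(u,s)$. Their gradients $(2u,0)$ and $(2(\kappa I-V)u,1)$ are linearly independent. With the positive multipliers

$$
\lambda=\theta(s)+\nu-2s\kappa,\qquad \mu=2s,
$$

the Lagrangian equals $y^TNy-(\tau-s)^2$ up to a constant. It is stationary at $(u,s)$.

The tangent space consists of the vectors $(v,2w^Tv)$ with $v\perp u$. For such a vector with $v\ne0$, the Cauchy–Schwarz inequality and (3.2) give

$$
v^TNv-4(w^Tv)^2\ge\bigl(1-4w^TN^\dagger w\bigr)\,v^TNv>0.
$$

So $(u,s)$ is a nondegenerate local minimizer, and the same argument applies to $(-u,s)$. As $s$ runs through $S$, we obtain $2r^2+2$ distinct points.

*The case of small $\delta>0$.* All these minimizers persist, with both constraints active, and their objective values stay bounded as $\delta\to0$. The point $(0,-\delta^{-1/2})$ is feasible and has value $-1/\delta$. For small $\delta$, none of the $2r^2+2$ minimizers is therefore global.

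In the variable $x=(y,\sqrt\delta\,\tau)$, problem (3.1) is the CDT problem with

$$
A=\operatorname{diag}\bigl(-U-\nu I,\,-1/\delta\bigr),\quad a=0,\quad
C=\operatorname{diag}(\kappa I-V,\,0),\quad d=\frac{e_n}{2\sqrt\delta},\quad\gamma=-\kappa.
$$

Here $C\succeq0$, and the origin is strictly feasible. For small $\delta$, the least eigenvalue of $A$ is $-1/\delta$ and is simple, so $Z=\operatorname{span}\{e_n\}$. Condition 3 holds with $z=-e_n$. $\square$

**Remark 3.2.** The count and the exactness of the CQR are both stable. Replace $a=0$ by $\eta e_n$ with a small $\eta>0$. Both inequalities in Condition 3 become strict, and $-e_n$ becomes the unique minimizer of $q_1$ over the unit ball. Since $q_3(-e_n)<0$, every nearby CDT problem has the same optimal value as its TRS. That value is the minimum of $h$ over the ball [9], so the CQR remains exact. The LNGMs persist by nondegeneracy. In particular, the same count occurs with an exact CQR for some problem with rational data and $C\succ0$.

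### 3.1. An upper bound

Call the data of (P) *regular* if the following hold: the active gradients are linearly independent at every feasible point, and at every KKT point the active multipliers are positive and the Hessian of the Lagrangian is nonsingular on the tangent space. By Sard's theorem, almost all data are regular. The *index* of a KKT point is the number of negative eigenvalues of this restricted Hessian.

We use two known facts.

- For almost all data, a quadratic function on $\mathbb R^n$ has at most $2^k\binom nk$ Lagrange points subject to $k$ quadratic equations [13].
- For regular data with a compact feasible set, the sum of $(-1)^{\text{index}}$ over the KKT points is the Euler characteristic of that set. This is one of the Morse relations [11].

**Theorem 3.3.** *Problem (P) has at most $2n^2+2n+1$ strict local minimizers. A CDT problem has at most $n^2+n+1$. No regularity assumption is needed.*

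*Proof.* Let $x_1,\dots,x_p$ be distinct strict local minimizers. Choose disjoint closed balls $W_i$ centered at them such that $x_i$ is the unique minimizer over the feasible part of $W_i$. By compactness, there is $\eta>0$ such that, for every $i$,

$$
x\in\partial W_i,\quad q_2(x)\le2\eta,\quad q_3(x)\le2\eta
\quad\Longrightarrow\quad q_1(x)>q_1(x_i)+2\eta.
$$

Subtract $\eta$ from both constraint functions. Then perturb the data so that each of the three functions changes by less than $\eta$ on $\bigcup_iW_i$. Each $x_i$ is still feasible and is better than every feasible point of $\partial W_i$. The new problem therefore has at least $p$ local minimizers.

We may choose the perturbation so that the data are regular and the first fact applies to each subset of the constraints. Every local minimizer is then a KKT point of index zero. Counting by active sets, the number of KKT points is at most

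$$
1+2\cdot2n+4\binom n2=2n^2+2n+1.
$$

For a CDT problem, we may also require both perturbed constraint matrices to be positive definite. The feasible set is then nonempty, compact and convex, so its Euler characteristic is one. By the second fact, there is exactly one more KKT point of even index than of odd index. Hence $p\le n^2+n+1$. $\square$

### 3.2. Comparison with intersections of three quadrics

Let $n\ge4$, and suppose that $p$ nondegenerate local minimizers, each with both constraints active, share the value $t$. By the Morse lemma, for small $\eta>0$ the set

$$
\{x: q_1(x)=t+\eta,\ q_2(x)=q_3(x)=0\}
$$

has a small spherical component around each of them. These components are cut out transversally, so they survive a perturbation that makes the projective intersection regular. The upper bound of [4] gives $p\le3n^2/8+O(n)$.

Theorem 3.1 provides $n^2/2-O(n)$ minimizers, so it cannot be obtained by counting the components of one such level set. The construction escapes this restriction because each step of Lemma 2.2 creates its peaks at a new, smaller scale.

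## 4. LOCAL MINIMIZERS UNDER THE DIMENSION CONDITION

We now show that the examples of Theorem 3.1 require $\dim Z=1$. The first part of the proof is a local version of the null vector step used in [5, 9, 10].

**Theorem 4.1.** *Consider a CDT problem with $\lambda_{\min}(A)<0$.*

(i) *If $\dim Z\ge3$, every local minimizer is global.*

(ii) *If $\dim Z=2$, there is at most one LNGM.*

*Proof.* Assume $\dim Z\ge2$, and let $x$ be an LNGM. First, $\|x\|=1$. Otherwise, take $0\ne z\in Z$ with $d^Tz=0$. Then $x+tz$ is feasible for small $|t|$, and $q_1$ is strictly concave along this line, contradicting local minimality.

Next we claim that

$$
\text{no nonzero }z\in Z\text{ satisfies }\ a^Tz\le0,\quad d^Tz\le0,\quad x^Tz\ge0. \tag{4.1}
$$

Suppose that such a $z$ exists. Take a feasible $\bar x$ with $q_1(\bar x)<q_1(x)$, so that $h(\bar x)<h(x)$. For $0<t\le1$, the point $x(t):=x+t(\bar x-x)$ is feasible, and $h(x(t))<h(x)$ by convexity.

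Let $\sigma_t\ge0$ be the larger root of $\|x(t)+\sigma z\|^2=1$. Since $x^Tz\ge0$, we have $\sigma_t\to0$ as $t\to0$. Moving along $z$ increases neither $h$ nor $q_3$. Hence $x(t)+\sigma_tz$ is feasible, tends to $x$, and satisfies

$$
q_1(x(t)+\sigma_tz)=h(x(t)+\sigma_tz)\le h(x(t))<q_1(x).
$$

This contradiction proves (4.1).

(i) If $\dim Z\ge3$, some nonzero $z\in Z$ is orthogonal to both $a$ and $d$. One of $\pm z$ violates (4.1).

(ii) Let a subscript $Z$ denote orthogonal projection onto $Z$. The argument for (i) shows that $a_Z$ and $d_Z$ are linearly independent, so we can write $x_Z=\alpha_1a_Z+\alpha_2d_Z$. Apply (4.1) to the vectors $z\in Z$ with $(a^Tz,d^Tz)=(-1,0)$ and $(0,-1)$. This gives $\alpha_1,\alpha_2>0$.

The constraint gradients project onto $2x_Z$ and $2d_Z$, which are independent. Thus $x$ is a KKT point, with multipliers $\lambda,\mu\ge0$. Projecting the stationarity equation onto $Z$ yields

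$$
(\hat\lambda-\lambda)x_Z=a_Z+\mu d_Z.
$$

Therefore $\rho:=\hat\lambda-\lambda=1/\alpha_1>0$ and $\mu=\alpha_2/\alpha_1>0$. In particular, both constraints are active.

Let $T$ be their common tangent space at $x$, and put $H:=A+\lambda I+\mu C$. Independence of the projected gradients, the definition of $Z$, and the second-order necessary condition give, respectively,

$$
\mathbb R^n=T\oplus Z,\qquad Hz=-\rho z\quad(z\in Z),\qquad v^THv\ge0\quad(v\in T). \tag{4.2}
$$

Now let $x_0,x_1$ be LNGMs with $q_1(x_1)\le q_1(x_0)$. Denote the corresponding objects by $T_i,H_i,\rho_i$, and the Lagrangians by $L_i$. Put $e:=x_1-x_0$. Both constraints vanish at both points, so expanding $L_i$ around $x_i$ gives

$$
e^TH_0e=q_1(x_1)-q_1(x_0)\le0,\qquad e^TH_1e=q_1(x_0)-q_1(x_1)\ge0. \tag{4.3}
$$

Moreover, $-2H_1e=\nabla L_1(x_0)=\nabla(L_1-L_0)(x_0)$ is a combination of the constraint gradients at $x_0$. It is therefore orthogonal to $T_0$.

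Write $e=v+z$ with $v\in T_0$ and $z\in Z$. Then

$$
0=v^TH_1e=e^TH_1e+\rho_1z^Te,
$$

so $z^Te\le0$ by (4.3). Using (4.2) and (4.3) again,

$$
0\le v^TH_0v=e^TH_0e+2\rho_0z^Te-\rho_0\|z\|^2\le-\rho_0\|z\|^2.
$$

Hence $z=0$ and $e\in T_0$, which gives $x_0^Te=0$. Since $\|x_0+e\|=\|x_0\|$, we conclude that $e=0$. $\square$

The bound in (ii) is attained in every dimension.

**Example 4.2.** Take

$$
\begin{aligned}
\min\quad&-x_1^2-x_2^2+x_1-x_2+\textstyle\sum_{i=3}^nx_i^2\\
\text{s.t.}\quad&\|x\|^2\le1,\qquad x_2\le0.
\end{aligned}
$$

Here $Z=\operatorname{span}\{e_1,e_2\}$. The point $e_1$ is a nondegenerate local minimizer, with multipliers $(\lambda,\mu)=(1/2,1)$ and value $0$. It is not global, because $-e_1$ is feasible and has value $-2$.

## 5. CONCLUSIONS

For CDT problems with a nonconvex objective and a Slater point, both (EDC) and Condition 3 guarantee an exact CQR and strong duality. Their local consequences are very different. The first allows at most one LNGM, while the second allows $n^2/2-O(n)$ nondegenerate ones. Thus the results of [5] cannot be supplemented by a subquadratic bound on the number of strict local minimizers under the same hypotheses.

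The worst-case order is $\Theta(n^2)$, with or without Condition 3. We have not determined the leading constant: our bounds give $1/2$ and $1$. The construction also uses successively smaller parameters, and it remains open whether quadratically many minimizers can occur with separation and depth inverse polynomial in $n$, for data of bounded norm.
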